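\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\HH}{\mathbb H}
\newcommand{\UU}{\mathbb U}
\newcommand{\RR}{\mathbb R}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\sK}{\mathsf K}
\newcommand{\oQ}{\overline Q}

\begin{document}

\title{Data Pricing with Finitely Many Sellers: Amplification of Sampling Noise in Mean Field Stackelberg Hierarchies}
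\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how close the mean field solution of a hierarchical pricing game is to the equilibria of the finite market. We take the buyer--broker--seller model of Bo, Yang and Wang, allow $d\ge2$ price setters, and let each of the $n$ sellers decide whether to participate. Reservation values are i.i.d.\ and publicly known. We assume that the mean field problem is smooth and nondegenerate, and verify this for generic parameters and widely dispersed uniform reservation values. For fixed $d$, the mean field solution is then an $\epsilon$-Stackelberg equilibrium with $\epsilon=n^{-2/3+o(1)}$. Yet in every equilibrium with polynomially smaller tolerance, prices deviate from it on the scale $(\log n/n)^{\gamma}(\log n)^{-1/2}$, where $\gamma=1/(3\cdot2^{d-1})$, with an explicit Gaussian limit. For the three-tier market this scale is $n^{-1/6}(\log n)^{-1/3}$, and each further broker halves $\gamma$. For a static chain with uniform reservation values we also let $d$ grow with $n$. The mean field prediction breaks down at the critical depth $(1+o(1))\log_2\log n$. When $\log\log n\ll d=O(\log n)$, a fraction $e^{-o(d)}$ of the sellers trade, whereas the mean field model predicts a fraction of order $2^{-d}$.
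\end{abstract}

\section{Introduction}

Data seldom pass directly from their owners to their final user. A buyer announces what a data product is worth to him, a broker turns this into an offer for raw data, and many owners respond. Such markets are naturally modeled as Stackelberg games with several tiers (see \citealp{Bi24}). \cite{BYW25} give a continuous-time model with a buyer, a broker and $n$ sellers whose data qualities interact through their average. They solve its mean field limit, and show that the solution is an $(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium of the finite market with errors $O(n^{-1/2})$.

This is the usual way of justifying the mean field game approach of \cite{LL07} and \cite{HMC06} when leaders are present; see \cite{NCMH12}, \cite{MB18} and \cite{BLWZ26}. It shows that nobody gains much by deviating, provided that the lower tiers keep their prescribed responses. It does not locate the equilibria of the finite market. For a single leader, convergence of finite-population solutions is proved by \cite{D23} for a principal with competing agents, and by \cite{HK26} for reinsurance pricing with heterogeneous followers. These results are qualitative. With several leaders there is a further difficulty, because a change that is almost worthless to a broker may matter a great deal to the buyer above him. \cite{AY85} made this point about near-rational behavior in general, and \cite{H19a} shows by example that a small oscillating perturbation of linear demand can move a Stackelberg leader's action substantially. For smooth demand curves, chains of price setters are well understood: markups accumulate and trade shrinks (\citealp{S50,H19b}).

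We determine what a hierarchy does to the sampling noise of a finite population. We allow $d\ge2$ leaders in the model of \cite{BYW25}, whose three-tier market is the case $d=2$. We also add one ingredient: a seller may refuse to sell. His reservation value, which includes the value of his privacy, is drawn at random and is known to all players. Both the participation decision and the information assumption are essential here, and our results do not contradict those of \cite{BYW25}.

We prove two main theorems. The first, Theorem~\ref{thm:main}, concerns a fixed depth $d$ and a mean field game satisfying the smoothness and nondegeneracy conditions of Section~\ref{sec:model}. It covers all exact equilibria, and all equilibria with tolerance $O(n^{-2/3-\eta})$, $\eta>0$. Put $\gamma_d=1/(3\cdot2^{d-1})$. The equilibrium prices differ from the mean field prices by
\[
\Big(\frac{\log n}{n}\Big)^{\gamma_d}\frac1{\sqrt{\log n}}\times(\text{an asymptotically Gaussian vector of rank one}),
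\]
and the buyer's payoff exceeds its mean field value by an asymptotically deterministic amount of order $(\log n/n)^{2\gamma_d}$. All constants are explicit. In the three-tier market, a buyer who posts the mean field price to an optimizing broker forgoes a payoff of order $(\log n/n)^{1/3}$. At the same time, the mean field strategies form an $\epsilon$-Stackelberg equilibrium with $\epsilon=O((\log n/n)^{2/3})$ at every fixed depth. The usual accuracy criterion therefore does not detect the deterioration.

The second, Theorem~\ref{thm:long}, treats the static chain with uniform reservation values and lets $d$ grow with $n$. In the mean field model each tier halves the volume of trade. This prediction is uniformly accurate if $d-\log_2\log n\to-\infty$, and it already fails at depth $(1+\varepsilon)\log_2\log n$. For $\log\log n\ll d=O(\log n)$ even its exponential rate is wrong: the fraction of sellers who trade is $e^{-o(d)}$. With $d=\lceil10\log_2n\rceil$, for example, the mean field model predicts a volume of at most $n^{-9}$ sellers, while $n^{1-o(1)}$ sellers actually trade.

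The response of the lowest leader is governed by classical cube-root asymptotics (\citealp{C64,KP90}; see \citealp{S03} for monopoly pricing from a sample). Its extremes are described by \cite{G89}, \cite{HL98} and \cite{DKL12}, whose estimates we use. Our starting observation is that the error in the response of one tier is the random potential maximized by the next. A single maximization of this kind is familiar from Burgers turbulence, where Poisson extremes produce a Gaussian maximizer (\citealp{K79,MSW95}). The new step is Proposition~\ref{prop:renorm}, which identifies a class of potentials preserved by the maximization, so that it can be iterated. For growing depth we use a different argument, based on an exact recursion and a stopping time estimate. To our knowledge, neither the limit laws for $d\ge2$ nor the critical depth have been obtained before.

Section~\ref{sec:model} formulates the model, and Section~\ref{sec:followers} solves the sellers' game. Section~\ref{sec:leaders} proves the limit theorem at fixed depth, and Section~\ref{sec:long} studies long chains. Two auxiliary proofs are given in Appendix~\ref{sec:app}.

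\section{The Model and Problem Formulation}\label{sec:model}

There are $n$ sellers and $d\ge2$ leaders. Tier $d$ is the buyer, and tiers $d-1,\dots,1$ are brokers. The sellers' reservation values $\vartheta_1,\dots,\vartheta_n$ are i.i.d.\ with continuous distribution function $F$, and are revealed before play starts. The leaders then post prices $p_d,\dots,p_1\in\UU$ in this order, where $p_k$ is paid by tier $k$ to the tier below. Finally the sellers respond. We write $\bp=(p_1,\dots,p_d)$ and $L=\log n$. The symbol $\PP$ refers to the reservation values, and ``w.h.p.'' means with $\PP$-probability tending to one. Constants $C$ and $c_1,c_2$ are positive, do not depend on $n$, and may change from one use to the next.

\paragraph{The dynamic market.} Let $W^0,\dots,W^n$ be independent Brownian motions on $[0,T]$, independent of the reservation values, with filtration $\mathbb F$. Let $\mathbb L^2_{\mathbb F}$ be the Hilbert space of progressively measurable processes with inner product $\langle X,Y\rangle=\mathbb E\int_0^TX_tY_t\,dt$. Let $\HH$ be the subspace of processes adapted to $W^0$, and let $\UU$ be a closed ball of $\HH$ centered at $0$. After seeing the prices, the sellers decide simultaneously whether to participate. Seller $i$ receives $\vartheta_i$ if he stays out. The set $\cS$ of participants is observed, and its members choose open-loop controls $\tau^i\in\mathbb L^2_{\mathbb F}$. As in \cite{BYW25}, their qualities and payoffs are
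\begin{align}
dQ^i_t&=\big[\alpha(Q^{\cS}_t-Q^i_t)+\beta\tau^i_t\big]dt+\sigma dW^i_t+\sigma_0dW^0_t,\qquad Q^i_0=q_0,\label{eq:Q}\\
J^F_i&=a\langle p_1,Q^i\rangle-\tfrac b2\|Q^i\|^2-c\|\tau^i\|^2,\label{eq:JF}
\end{align}
where $Q^{\cS}$ is the average quality of the participants and $\alpha,\beta,a,b,c>0$. Tier $k$ receives
\begin{equation}\label{eq:Jk}
J^n_k(\bp)=\frac1n\sum_{i\in\cS}\Big(\langle\nu_{k+1}p_{k+1}-\nu_kp_k,Q^i\rangle-\kappa_k\|Q^i\|^2\Big)-\frac12\|p_k\|^2 .
\end{equation}
Here $\nu_k,\kappa_k>0$, $\nu_1=a$, and $\nu_{d+1}p_{d+1}$ stands for the buyer's constant marginal utility $\lambda>0$. For $d=2$ and compulsory participation, these are the objectives of \cite{BYW25}.

\paragraph{The spot chain.} The simplest market with the same hierarchy has $\HH=\RR$, $\UU=[0,1]$ and $F$ uniform on $[0,1]$. Seller $i$ sells one unit if $\vartheta_i\le p_1$. If a fraction $x$ of the sellers sell, tier $k$ receives $J_k^n=(p_{k+1}-p_k)x$, where $p_{d+1}=\lambda\in(0,1]$.

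\begin{definition}[$(\epsilon_1,\dots,\epsilon_d)$-Stackelberg equilibrium]\label{def:eq}
An equilibrium consists of a pure subgame perfect response of the sellers to each $\bp$, and of maps $R^n_k:\UU^{d-k}\to\UU$, with the following property. For $\bq=(p_{k+1},\dots,p_d)$, let $G^n_k(p,\bq)$ be the payoff of tier $k$ when it posts $p$ and all lower tiers use their prescribed responses. Then
\[
G^n_k(R^n_k(\bq),\bq)+\epsilon_k\ge\sup_{p\in\UU}G^n_k(p,\bq)\qquad\text{for all }k\text{ and }\bq.
\]
Put $\gamma_k=1/(3\cdot2^{k-1})$. A sequence of equilibria is called accurate if $\epsilon_k=O(n^{-2\gamma_k-\eta})$ for all $k$ and some $\eta>0$.
\end{definition}

This is the concept of \cite{BYW25}, except that the sellers respond exactly. Exact equilibria are accurate, and so are those with all $\epsilon_k=O(n^{-2/3-\eta})$. Since payoffs are bounded, equilibria with arbitrary positive tolerances exist as soon as the sellers have a response. Our proofs bound all accurate equilibria by the same random variables, so no measurable selection is needed if probabilities are read as outer probabilities.

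The analysis at fixed depth uses only the following reduced form. We call a map smooth if it is infinitely differentiable and each derivative is bounded.

\begin{assumption}\label{ass:A}
$\UU$ is a bounded convex subset of a Hilbert space $\HH$. There are smooth functions $\pi:\UU\to[0,1]$ and $J_k:\UU^d\times[0,1]\to\RR$, and an empirical distribution function $\Gamma_n$ of $n$ independent uniform variables, such that the following holds w.h.p. For every $\bp$ and every equilibrium response of the sellers, the participation rate $x$ and the payoffs satisfy
\[
\Gamma_n\big(\pi(p_1)-C/n\big)\le x\le\Gamma_n\big(\pi(p_1)+C/n\big),\qquad|J^n_k(\bp)-J_k(\bp,x)|\le C/n .
\]
\end{assumption}

The mean field game has payoffs $\hat J_k(\bp)=J_k(\bp,\pi(p_1))$ and is solved by backward induction. Let $P_0$ be the identity on $\UU^d$, and define successively
\[
G_k(p,\bq)=\hat J_k(P_{k-1}(p,\bq)),\qquad R_k(\bq)=\operatorname*{argmax}_{p\in\UU}G_k(p,\bq),\qquad P_k(\bq)=P_{k-1}(R_k(\bq),\bq).
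\]
Thus $P_k(\bq)$ is the full price vector obtained when tiers $k,\dots,1$ respond to $\bq$. Let $\pi_k(\bq)$ be the value of $\pi$ at its first component. The mean field equilibrium is $\bp^*=P_d$, with participation rate $x^*=\pi(p_1^*)$ and buyer's payoff $J^*_d=\hat J_d(\bp^*)$. We define $P^n_k$ from the maps $R^n_k$ in the same way.

With all derivatives evaluated at the mean field equilibrium, put
\begin{equation}\label{eq:const}
\begin{gathered}
A_k=-\partial_p^2G_k,\qquad g_k=\nabla_p\pi_{k-1},\qquad\chi_k=\langle g_k,A_k^{-1}g_k\rangle,\qquad e_k=A_k^{-1}g_k/\chi_k,\\
v_k=\partial_pP_{k-1}[e_k]\in\HH^d,\qquad B_1=\partial_xJ_1,\qquad B_k=\langle\nabla\hat J_k,v_{k-1}\rangle\quad(k\ge2).
\end{gathered}
\end{equation}
The direction $e_k$ is the cheapest way for tier $k$ to raise participation by one unit. The vector $v_k$ is the resulting change in all prices, and $B_{k+1}$ is the value of this change to the next tier.

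\begin{definition}[Regular mean field game]\label{def:reg}
The mean field game is regular if, for all $k$:
\begin{itemize}
\item[\rm(i)] $R_k$ is well defined and smooth, $p_k^*$ is interior to $\UU$, and there is $c_0>0$ such that $G_k(p,\bq)\le G_k(R_k(\bq),\bq)-c_0\|p-R_k(\bq)\|^2$ for all $p,\bq$;
\item[\rm(ii)] $g_k\ne0$ and $B_k\ne0$.
\end{itemize}
\end{definition}

Condition (i) makes $A_k$ invertible. Condition (ii) says that each leader can influence participation and is not indifferent to it. It implies $0<x^*<1$. The spot chain satisfies Assumption~\ref{ass:A} with $\pi(p)=p$, and it is regular for all $d$ and $\lambda$. Indeed $G_k=2^{1-k}(p_{k+1}-p)p$, so that
\begin{equation}\label{eq:spot}
R_k=p_{k+1}/2,\qquad x^*=2^{-d}\lambda,\qquad\chi_k=2^{-k},\qquad B_k=2^{k-1}x^* .
\end{equation}

\section{Game Problem for Followers}\label{sec:followers}

This section brings the dynamic market into the form of Assumption~\ref{ass:A}. We first solve the quality game for a given number of participants.

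\begin{lemma}\label{lem:quality}
For $|\cS|=N\ge1$ and $p_1=p\in\HH$, the game \eqref{eq:Q}--\eqref{eq:JF} has a unique Nash equilibrium. The payoff $u_N(p)$ of a participant, the projection $\oQ_N(p)$ of $Q^i$ on $\HH$, and $V_N(p)=\|Q^i\|^2$ do not depend on $i$. There are a continuous affine map $\oQ$ and continuous quadratic functionals $u,V$ such that
\[
|u_N-u|+\|\oQ_N-\oQ\|+|V_N-V|\le C/N\qquad\text{on }\UU.
\]
\end{lemma}

\begin{proof}
For $1\le N\le\infty$, let $\sK_N$ be convolution in time with the kernel $e^{-\alpha t}+(1-e^{-\alpha t})/N$, $t\geq0$, acting on $\mathbb L^2_{\mathbb F}$. A unilateral change $\delta\tau$ of $\tau^i$ changes $Q^i$ by $\beta\sK_N\delta\tau$. By strict concavity, a profile is a Nash equilibrium if and only if $2c\tau^i=\beta\sK_N^*(ap-bQ^i)$ for all $i\in\cS$. Put $\varpi=\beta^2/(2c)$ and $O^i_t=\int_0^te^{-\alpha(t-s)}dW^i_s$. Substituting into \eqref{eq:Q} gives the equivalent system
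\begin{align*}
(I+\varpi b\sK_1\sK_N^*)Q^{\cS}&=q_0+\sigma_0W^0+\varpi a\sK_1\sK_N^*p+\frac\sigma N\sum_{j\in\cS}W^j,\\
(I+\varpi b\sK_\infty\sK_N^*)(Q^i-Q^{\cS})&=\sigma O^i-\frac\sigma N\sum_{j\in\cS}O^j .
\end{align*}
Given $w$, let $v'+(\alpha/N)v=w$ with $v_0=0$. The kernel of $\sK_N$ has Laplace transform $(s+\alpha/N)/(s(s+\alpha))$, so $\sK_1w=\sK_N(v'+\alpha v)$ and $\sK_\infty w=\sK_Nv'$. Since $\langle v,v'\rangle=\frac12\mathbb Ev_T^2\ge0$, both $\langle w,v'+\alpha v\rangle$ and $\langle w,v'\rangle$ are nonnegative. Taking $w=\sK_N^*X$, we get $\langle X,\sK_1\sK_N^*X\rangle\ge0$ and $\langle X,\sK_\infty\sK_N^*X\rangle\ge0$. By the Lax--Milgram lemma, the two operators on the left of the system have inverses $\mathsf R_N,\mathsf R_N'$ of norm at most one. Hence the equilibrium exists and is unique, and
\begin{equation}\label{eq:Qi}
\begin{aligned}
Q^i&=\oQ_N(p)+\sigma\mathsf R_N'O^i+\frac\sigma N\sum_{j\in\cS}(\mathsf R_NW^j-\mathsf R_N'O^j),\\
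\oQ_N(p)&=\mathsf R_N\big(q_0+\sigma_0W^0+\varpi a\sK_1\sK_N^*p\big).
\end{aligned}
\end{equation}
Let $\HH_j$ be the space of centered processes adapted to $W^j$. The spaces $\HH,\HH_1,\dots,\HH_n$ are mutually orthogonal and invariant under all these operators. Moreover $\sK_N,\mathsf R_N,\mathsf R_N'$ converge in norm at rate $1/N$. Thus the components of $Q^i$ and $\tau^i$ in $\HH$ and $\HH_i$ converge at rate $1/N$, and each of the other $N-1$ components has squared norm $O(N^{-2})$. The estimates follow.
\end{proof}

\begin{proposition}[Participation equilibria]\label{prop:entry}
Suppose that $F$ is positive and infinitely differentiable on an open interval containing the closure of $\{u_N(p):N\ge1,\ p\in\UU\}$. Then the sellers have an equilibrium response to every $\bp$, and Assumption~\ref{ass:A} holds with $\pi=F\circ u$ and
\[
J_k(\bp,x)=x\big(\langle\nu_{k+1}p_{k+1}-\nu_kp_k,\oQ(p_1)\rangle-\kappa_kV(p_1)\big)-\tfrac12\|p_k\|^2 .
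\]
\end{proposition}

\begin{proof}
A set $\cS$ of size $N$ is an equilibrium if and only if $\vartheta_i\le u_N(p_1)$ on $\cS$ and $\vartheta_i\ge u_{N+1}(p_1)$ off $\cS$. Let $N$ be the largest index whose order statistic satisfies $\vartheta_{(N)}\le u_N(p_1)$, or $N=0$ if there is none. The $N$ sellers with the lowest values form an equilibrium.

Let $\Gamma_n$ be the empirical distribution function of the $F(\vartheta_i)$. Every equilibrium satisfies $N/n\ge\Gamma_n(F(u_{N+1}(p_1))-)$. As $F(u_{N+1}(p_1))$ is bounded away from zero, w.h.p.\ all equilibria have $N\ge c_1n$. They also satisfy $N/n\le\Gamma_n(F(u_N(p_1)))$, and Lemma~\ref{lem:quality} completes the proof.
\end{proof}

The next result shows that the dynamic market can be regular at any depth. We prove it in Appendix~\ref{sec:app}.

\begin{proposition}[Regularity of the dynamic market]\label{prop:reg}
Let $d\ge2$, $q_0\ne0$ and $\lambda\langle1,\oQ(0)\rangle\ne\kappa_dV(0)$. Let $F$ be uniform on $[\underline\vartheta,\underline\vartheta+1/\varepsilon]$. For all but finitely many $\underline\vartheta<\inf_{N\geq1,\,p\in\UU}u_N(p)$, the mean field game is regular for all sufficiently small $\varepsilon>0$.
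\end{proposition}

\section{Pricing Problem for Leaders}\label{sec:leaders}

Throughout this section $d\ge2$ is fixed, Assumption~\ref{ass:A} holds, and the mean field game is regular. Define the scales
\[
\theta_k=2\chi_kB_k,\qquad m_1=(\theta_1^2L/n)^{1/3},\qquad m_k=\sqrt{|\theta_k|m_{k-1}}\quad(k\geq2).
\]
Thus $m_k$ is a positive constant times $(\log n/n)^{\gamma_k}$. Define also the following functions on $(0,\infty)$, which do not depend on the model:
\begin{equation}\label{eq:psi}
\psi_1(y)=(3y/2)^{1/3},\qquad\psi_k(y)=\sqrt{\psi_{k-1}(y+\gamma_k)-\psi_{k-1}(\gamma_k)}\quad(k\geq2).
\end{equation}

\begin{theorem}[Fluctuations of the finite market]\label{thm:main}
Let $d\geq2$ be fixed, let Assumption~\ref{ass:A} hold, and let the mean field game be regular. Consider any accurate sequence of equilibria, with prices $\bp^n$ and participation rates $x^n$.
\begin{itemize}
\item[\rm(i)] In distribution in $\HH^d\times\RR$,
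\[
\frac{\sqrt{\log n}}{m_d}\,\big(\bp^n-\bp^*,\ x^n-x^*\big)\ \Longrightarrow\ Z\,(v_d,1),\qquad Z\sim\mathcal N\big(0,\tfrac12\psi_{d-1}'(\gamma_d)\big).
\]
\item[\rm(ii)] The buyer's equilibrium payoff is $J_d^*+\big(|B_d|\psi_{d-1}(\gamma_d)+o_{\PP}(1)\big)m_{d-1}$.
\item[\rm(iii)] If the buyer posts $p_d^*$ instead, his payoff is $J_d^*+o_{\PP}(m_{d-1})$.
\end{itemize}
\end{theorem}

For example, take the spot chain with $d=2$ and $\lambda=1$. By \eqref{eq:spot}, $\theta_1=\theta_2=1/4$, and the theorem gives
\[
n^{1/6}(\log n)^{1/3}\big(p_2^n-\tfrac12\big)\Longrightarrow\mathcal N\big(0,\tfrac14\big),\qquad J^n_2=\frac18\Big(1+(1+o_{\PP}(1))\Big(\frac{\log n}n\Big)^{1/3}\Big).
\]
The proof occupies the rest of the section. We expand the payoffs, solve an auxiliary stationary problem, and then show that the equilibrium responses follow its solution.

\subsection{The mean field strategies}

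We use the coupling of \cite{KMT75} and L\'evy's modulus of continuity. On an enlarged probability space there is a two-sided Brownian motion $\cW$, depending on $n$, such that w.h.p., for all $s,t\in[0,1]$,
\begin{equation}\label{eq:KMT}
\big|\Gamma_n(t)-t-n^{-1/2}(\cW(t)-t\cW(1))\big|\le\frac{CL}n,\qquad|\cW(s)-\cW(t)|\le C\sqrt{L(|s-t|+1/n)} .
\end{equation}
Let $\Omega_n$ be the event on which \eqref{eq:KMT} and the bounds of Assumption~\ref{ass:A} hold. On $\Omega_n$, both $|x-\pi(p_1)|$ and $|J^n_k-\hat J_k|$ are at most $C\sqrt{L/n}$. Taylor's formula in $x$ gives, uniformly in $\bp$ and $\bp'$,
\begin{equation}\label{eq:expand}
\begin{aligned}
J^n_k(\bp)-J^n_k(\bp')={}&\hat J_k(\bp)-\hat J_k(\bp')+\partial_xJ_k(\bp',\pi(p_1'))\,\frac{\cW(\pi(p_1))-\cW(\pi(p_1'))}{\sqrt n}\\
&+O\big(\sqrt{L/n}\,\|\bp-\bp'\|+L/n\big).
\end{aligned}
\end{equation}

\begin{proposition}[Approximate optimality of the mean field strategies]\label{prop:eps}
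W.h.p., the maps $R_1,\dots,R_d$, together with any equilibrium response of the sellers, form an equilibrium with all $\epsilon_k\le C(\log n/n)^{2/3}$.
\end{proposition}

\begin{proof}
Suppose that tier $k$ deviates to a price at distance $t$ from $R_k(\bq)$. By \eqref{eq:KMT}, \eqref{eq:expand} and regularity, it gains at most $-c_0t^2+C\sqrt{Lt/n}+CL/n$. This is at most $C(L/n)^{2/3}$.
\end{proof}

In particular, the common tolerance $n^{-2/3-\eta}$, which suffices for Theorem~\ref{thm:main}, cannot be relaxed to $n^{-2/3+\eta}$.

\subsection{An auxiliary stationary problem}

Put $f_1=\theta_1n^{-1/2}\cW$ and $r_1=n^{-1/3}L$. For $x\in\RR$ and $k=1,\dots,d$, let $M_k(x)$ be the maximum, and $D_k(x)$ the largest maximizer, of
\begin{equation}\label{eq:cascade}
h\longmapsto f_k(x+h)-h^2 .
\end{equation}
For $k=1$ we restrict to $|h|\le r_1$. For $k\ge2$, $f_k$ is the upper semicontinuous (u.s.c.) version of $\theta_kD_{k-1}$. By induction $|D_k|\le CLn^{-\gamma_k}$, and each $D_k$ is stationary.

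Suppose that $h$ is an $\epsilon$-maximizer at $x$, and that $h'$ is a maximizer at $x'$. Adding the two optimality inequalities gives
\begin{equation}\label{eq:mono}
2(x'-x)\big((x'+h')-(x+h)\big)\ge-\epsilon .
\end{equation}
This also holds for $k=1$, since both comparisons respect the constraint whenever the left side is negative. It follows that $x+D_k(x)$ is nondecreasing. Limits of maximizers are maximizers, so $D_k$ is right-continuous and $D_k(x-)$ is the smallest maximizer. In particular $D_k$ is u.s.c. By $-D_k$ we shall mean the u.s.c.\ function $-D_k(x-)$.

\begin{definition}[Type of a random potential]\label{def:type}
Let $\gamma>0$ and $m=n^{-\gamma+o(1)}$. Let $I$ be a $C^1$ bijection of $(0,\infty)$ with $I'>0$. A sequence $f=f^{(n)}$ of stationary u.s.c.\ random functions on $\RR$ has type $(\gamma,m,I)$ if there are deterministic $r,\ell=n^{-\gamma+o(1)}$, with $\ell/r\to\infty$, such that:
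\begin{itemize}
\item[\rm(T1)] $|f|$ has a deterministic bound $n^{-\gamma+o(1)}$, and the restrictions of $f$ to any two sets at distance at least $r$ are independent;
\item[\rm(T2)] whenever $y/m\to z\in(0,\infty)$ and $t_n\to t\in\RR$, the tail $\Lambda(y)=\PP(\sup_{[0,\ell]}f>y)$ satisfies
\[
\Lambda(y)=n^{-I(z)+o(1)},\qquad\Lambda(y+t_nm/L)/\Lambda(y)\to e^{-tI'(z)} .
\]
\end{itemize}
\end{definition}

Since (T2) holds along all sequences, it holds uniformly for $z$ and $t$ in compact sets. Reflecting the argument of $f$ preserves its type. Multiplying $f$ by a constant $K>0$ replaces $m$ by $Km$.

\begin{lemma}\label{lem:first}
Both $D_1$ and $-D_1$ have type $(1/3,m_1,I_1)$, where $I_1(z)=\frac23z^3$.
\end{lemma}

\begin{proof}
Let $\zeta(x)$ be the largest maximizer of $\cW(x+h)-h^2$ over $h\in\RR$. We use two published facts, stated as (4) and (30) in \cite{DKL12}. First, by \cite{G89}, $\zeta(0)$ has a continuous density with
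\[
\mu(u)\sim C_1u\exp\big(-\tfrac23u^3-C_2u\big)\qquad(u\to\infty)
\]
for positive constants $C_1,C_2$. The second fact is a variant of a theorem of \cite{HL98}. If $\delta,u\to\infty$ with $u/\delta\to0$, $\delta\mu(u)\to0$ and $\delta^{-3}\log(\delta\mu(u))\to0$, then $\PP(\sup_{[0,\delta]}|\zeta|>u)\sim2\delta\mu(u)$.

We need a one-sided version. Suppose that $\sup_{[0,\delta]}\zeta>u$ and $\zeta(\delta)\le u-\varepsilon$. Since $x+\zeta(x)$ is nondecreasing, $\zeta$ spends time at least $\varepsilon$ in $(u-\varepsilon,u]$ during $[0,\delta]$. Markov's inequality, stationarity and the limit $\varepsilon\to0$ give
\begin{equation}\label{eq:rice}
\PP\big(\sup\nolimits_{[0,\delta]}\zeta>u\big)\le\PP(\zeta(0)\ge u)+\delta\mu(u).
\end{equation}
By reflection symmetry, the left side is at least half the two-sided probability. It is therefore asymptotic to $\delta\mu(u)$ when $\delta=L^2$ and $u\sim zL^{1/3}$.

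Put $w=(\theta_1^2/n)^{1/3}$, so that $m_1=wL^{1/3}$. Take $r=3r_1$ and $\ell=wL^2$. Then (T1) follows from the independence of Brownian increments. Without the constraint $|h|\le r_1$, the function $D_1$ would have the law of $w\zeta(\cdot/w)$. By \eqref{eq:rice}, the constraint changes it somewhere on $[0,\ell]$ with probability at most $e^{-c_1L^3}$. Hence $\Lambda(y)\sim L^2\mu(y/w)$ when $y/m_1\to z$, and (T2) follows from the expansion of $\mu$. Reflecting $\cW$ gives the claim for $-D_1$.
\end{proof}

\begin{proposition}[Passage to the next tier]\label{prop:renorm}
Let $f$ have type $(\gamma,m,I)$, and define $z_*$ by $I(z_*)=\gamma/2$. Let $M(x)$ and $D(x)$ be the maximum and the largest maximizer of $h\mapsto f(x+h)-h^2$. Then:
\begin{itemize}
\item[\rm(i)] $M(0)/m\to z_*$ in probability, and $\sqrt{L/m}\,D(0)\Longrightarrow\mathcal N\big(0,1/(2I'(z_*))\big)$;
\item[\rm(ii)] both $D$ and $-D$ have type $(\gamma/2,\sqrt m,\tilde I)$, where $\tilde I(z)=I(z_*+z^2)-\gamma/2$.
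\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: blocks.} By (T1), $|D|\le H$ for a deterministic $H=n^{-\gamma/2+o(1)}$. We may assume $H\ge L\sqrt m$. Split each cell $\mathsf C_j=[j\ell,(j+1)\ell]$ into a first part of length $\ell-r$ and a last part of length $r$. Let $\xi_j$ and $\xi_j'$ be the suprema of $f$ over the two parts. The $\xi_j$ are i.i.d. A cell contains $\lfloor\ell/2r\rfloor\to\infty$ intervals of length $r$ on which the restrictions of $f$ are independent. Since $\Lambda(y)\to0$, it follows that
\begin{equation}\label{eq:blocks}
\PP(\xi_j'>y)=o(\Lambda(y)),\qquad\PP(\xi_j>y)\sim\Lambda(y),
\end{equation}
uniformly for $y/m$ in compact subsets of $(0,\infty)$. An interval $\mathcal I$ of length $n^{-\gamma/2+o(1)}$ contains $n^{\gamma/2+o(1)}$ cells. So for each $\varepsilon\in(0,z_*)$ there is $c_\varepsilon>0$ such that, for large $n$,
\begin{equation}\label{eq:conc}
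\PP\big(\sup\nolimits_{\mathcal I}f>(z_*+\varepsilon)m\big)\le n^{-c_\varepsilon},\qquad\PP\big(\sup\nolimits_{\mathcal I}f\le(z_*-\varepsilon)m\big)\le\exp(-n^{c_\varepsilon}).
\end{equation}

\emph{Step 2: proof of {\rm(i)}.} Put $w=\sqrt{m/(LI'(z_*))}$ and $y_0=\inf\{y:\Lambda(y)\le\ell/w\}$. By (T2), $y_0/m\to z_*$ and $\Lambda(y_0+tw^2)\sim e^{-t}\ell/w$ for each $t$. By \eqref{eq:blocks}, the points $(j\ell/w,(\xi_j-y_0)/w^2)$ converge on $\RR\times(-\infty,\infty]$ to a Poisson process with intensity $e^{-v}\,du\,dv$. The points built from the $\xi_j'$ converge to the empty process.

Iterating the ratio limit in (T2) gives $\Lambda(y_0+tw^2)\le Ce^{-c_1t}\ell/w$ for $0\le t\le m/w^2$. By \eqref{eq:conc}, w.h.p.\ $f\le y_0+m$ on $[-3H,3H]$. A union bound now shows that, for each fixed $t$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\PP\Big(\sup_{\mathsf C_j}f>y_0-tw^2+\tfrac12(j\ell)^2\text{ for some }j\text{ with }Kw\le|j\ell|\le2H\Big)=0 .
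\]
Distant cells therefore do not compete for the maximum. Hence $(D(0)/w,(M(0)-y_0)/w^2)$ converges in law to the location $u$ and the value of the maximum of $v-u^2$ over the Poisson points. The map $(u,v)\mapsto(u,v-u^2)$ turns the intensity into the product $e^{-u^2}du\,e^{-v}dv$. So the location has law $\mathcal N(0,1/2)$, which proves (i).

\emph{Step 3: the new tail.} The function $D$ satisfies (T1) with $\tilde r=2H+r$, and we take $\tilde\ell=L\tilde r$. Fix $z>0$, let $y/\sqrt m\to z$, and put
\[
\rho=\tfrac12z\sqrt m,\qquad M^\circ(x)=\sup_{|h|\le\rho}\{f(x+h)-h^2\},\qquad\Xi(y)=\EE\big[\Lambda(y^2+M^\circ(0))\big].
\]
Apply \eqref{eq:conc} to $[-\rho,\rho]$ and to $[-w,w]$. It shows that $M^\circ(0)/m\to z_*$ in probability, and that $\{M^\circ(0)<(z_*-\varepsilon)m\}$ has superpolynomially small probability. In particular $\Xi(y)\ge\frac12\Lambda(y^2+(z_*+\varepsilon/2)m)$ for large $n$. This bound is polynomially larger than $\Lambda(y^2+(z_*+\varepsilon)m)$. Consequently, for every $\varepsilon>0$, the event $\{|M^\circ(0)/m-z_*|>\varepsilon\}$ contributes only $o(\Xi(y))$ to $\Xi(y)$. We apply (T2) on its complement and let $\varepsilon\to0$, to obtain
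\begin{equation}\label{eq:Xi}
\Xi(y)=n^{-I(z_*+z^2)+o(1)},\qquad\frac{\Xi(y+t_n\sqrt m/L)}{\Xi(y)}\to e^{-2tzI'(z_*+z^2)}=e^{-t\tilde I'(z)} .
\end{equation}
As $\ell=o(\sqrt m/L)$, we also have $\Xi(y+O(\ell))\sim\Xi(y)$. Put $\Sigma=(\tilde\ell/\ell)\Xi(y)=n^{-\tilde I(z)+o(1)}$. By \eqref{eq:Xi}, property (T2) for $D$ will follow from
\begin{equation}\label{eq:newtail}
\PP\big(\sup\nolimits_{[0,\tilde\ell]}D>y\big)\sim\Sigma .
\end{equation}

\emph{Step 4: the upper bound in \eqref{eq:newtail}.} Suppose that $D(x)>y$ for some $x\in[0,\tilde\ell]$, and let $u=x+D(x)\in\mathsf C_j$. For $u'\le u$ we have $f(u)-f(u')\ge(u-x)^2-(u'-x)^2$. The right side is nonincreasing in $x$, so we may replace $x$ by $u-y$. Taking $u'=j\ell-y+h$ with $|h|\le\rho$, we find
\[
\sup\nolimits_{\mathsf C_j}f\ge y^2-2\rho\ell-\ell^2+M^\circ(j\ell-y)>(y-\ell)^2+M^\circ(j\ell-y).
\]
The supremum over $\mathsf C_j$ is independent of $M^\circ(j\ell-y)$, so this event has probability $\Xi(y-\ell)\sim\Xi(y)$. There are at most $(\tilde\ell+H)/\ell+2\sim\tilde\ell/\ell$ possible values of $j$, and the upper bound follows.

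\emph{Step 5: the lower bound in \eqref{eq:newtail}.} Put $x_j=(j-2)\ell-y$. For the $(1+o(1))\tilde\ell/\ell$ indices with $x_j\in[0,\tilde\ell]$, define
\[
E_j=\{\xi_j>(y+3\ell)^2+M^\circ(x_j)\},\qquad E_j'=\{\xi_j>y^2+(z_*-\varepsilon)m\},
\]
where $0<\varepsilon<\min(z_*,z^2/8)$. By independence, \eqref{eq:blocks} and Step 3, $\PP(E_j)\sim\Xi(y)$. The $E_j'$ are independent. Given $\eta>0$, we have $\PP(E_j')\le n^\eta\Xi(y)$ for small $\varepsilon$ and large $n$. Outside an event of superpolynomially small probability, $M^\circ(x_j)\ge(z_*-\varepsilon)m$ for all $j$, and then $E_j$ implies $E_j'$.

On $E_j$ we have $M(x_j)>M^\circ(x_j)$. This forces $|D(x_j)|>\rho$, and so
\[
f(x_j+D(x_j))>M^\circ(x_j)+\rho^2\ge(z_*+z^2/8)m .
\]
If in addition $D(x_j)\le y$, then $f$ exceeds $(z_*+z^2/8)m$ somewhere on $[x_j-H,(j-2)\ell]$. The latter event is independent of $E_j'$. By \eqref{eq:conc}, its probability is at most $n^{-c_2}$, with $c_2$ independent of $\varepsilon$. Bonferroni's inequality gives
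\[
\PP\big(\sup\nolimits_{[0,\tilde\ell]}D>y\big)\ge(1-o(1))\Sigma-2(n^\eta\Sigma)^2-2n^{\eta-c_2}\Sigma .
\]
Choosing $\eta<\min(c_2,\tilde I(z)/2)$ proves \eqref{eq:newtail}. Finally, $-D$ is the reflection of the largest maximizer generated by $f(-\,\cdot)$, so it has the same type.
\end{proof}

Let $I_k$ be the inverse of $\psi_k$. The recursion \eqref{eq:psi} is the map $I\mapsto\tilde I$ written for inverses. By induction, $\pm D_k$ have type $(\gamma_k,m_k,I_k)$, and $f_{k+1}$ has type $(\gamma_k,m_{k+1}^2,I_k)$. Proposition~\ref{prop:renorm}(i) and (T2) therefore give
\begin{equation}\label{eq:limits}
\frac{\sqrt L}{m_d}D_d(0)\Longrightarrow\mathcal N\big(0,\tfrac12\psi_{d-1}'(\gamma_d)\big),\qquad\frac{M_d(0)}{m_d^2}\xrightarrow{\PP}\psi_{d-1}(\gamma_d),\qquad\frac{D_{d-1}(0)}{m_{d-1}}\xrightarrow{\PP}0 .
\end{equation}

\subsection{The equilibrium responses}

Put $s_k=n^{-\gamma_k}$, so that $s_k^2=s_{k-1}$. We write $o^*(s)$ for a quantity bounded by $Cn^{-\eta}s$ for some deterministic $C,\eta>0$, uniformly over the prices under consideration. Since $D_k$ has jumps, we compare responses with its graph. We call $h$ a \emph{$\delta$-value of $D_k$ at $x$} if
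\[
D_k(x-\delta)-2\delta\le h\le D_k(x+\delta)+2\delta .
\]
This property persists when $\delta$ increases. By \eqref{eq:mono}, every $\epsilon$-maximizer of \eqref{eq:cascade} is a $\sqrt\epsilon$-value, for $\epsilon>0$.

\begin{lemma}\label{lem:transfer}
Consider an accurate sequence of equilibria, $1\le k\le d$ and $\eta>0$. There is a deterministic $\delta=o^*(s_k)$ such that the following holds on $\Omega_n$ for large $n$. For every $\bq$ within $n^{-\eta}$ of $(p_{k+1}^*,\dots,p_d^*)$, there is a $\delta$-value $h$ of $D_k$ at $\pi_k(\bq)$ with
\[
\|P^n_k(\bq)-P_k(\bq)-hv_k\|\le\delta .
\]
\end{lemma}

\begin{proof}
We begin with a crude global bound. If $\sup\|P^n_{k-1}-P_{k-1}\|=o^*(1)$, then $\sup|G^n_k-G_k|=o^*(1)$. Definition~\ref{def:reg}(i) then gives $\sup\|R^n_k-R_k\|=o^*(1)$, and hence $\sup\|P^n_k-P_k\|=o^*(1)$. Thus there is $\eta_0\in(0,\gamma_d)$ such that $\sup\|R^n_k-R_k\|\le n^{-\eta_0}$ for all $k$.

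We now argue by induction on $k$. Fix $\bq$, and put $\bar p=R_k(\bq)$, $\hat p=R^n_k(\bq)$ and $x=\pi_k(\bq)$. For $\|p-\bar p\|\le n^{-\eta_0}$, let $t=t(p)=\pi_{k-1}(p,\bq)-x$. All prices involved are within $o^*(1)$ of their mean field values. So derivatives may be evaluated at the mean field equilibrium with an error $o^*(1)$.

\emph{Step 1: localization.} Let $k\ge2$. The induction hypothesis and the bound $|J^n_k-\hat J_k|\le C\sqrt{L/n}=o^*(s_{k-1})$ give
\begin{equation}\label{eq:Gn}
G^n_k(p,\bq)=G_k(p,\bq)+B_kh'+o^*(s_k^2),
\end{equation}
where $h'$ is a $\delta'$-value of $D_{k-1}$ at $x+t$, and $0<\delta'=o^*(s_k^2)$. As $|h'|\le CLs_k^2$, quadratic growth yields $\|\hat p-\bar p\|\le CLs_k$. Put $\varphi(p)=\theta_kh'$ and $\varsigma=\operatorname{sign}\theta_k$. The monotonicity of $u\mapsto u+D_{k-1}(u)$ gives
\begin{equation}\label{eq:sandwich}
f_k(x+t-2\varsigma\delta')-C\delta'\le\varphi(p)\le f_k(x+t+\varsigma\delta')+C\delta' .
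\end{equation}
For $k=1$, the estimate in the proof of Proposition~\ref{prop:eps} gives $\|\hat p-\bar p\|\le C(L/n)^{1/3}$, so that $|t(\hat p)|\le r_1$. In this case put $\varphi(p)=f_1(x+t)$ and $\delta'=0$. Then \eqref{eq:sandwich} is trivial.

\emph{Step 2: expansion.} For $\|p-\bar p\|\le CLs_k$, write $p-\bar p=\tilde te_k+p^\perp$ with $\langle g_k,p^\perp\rangle=0$. By \eqref{eq:const}, $\tilde t=t+o^*(s_k)$, $\langle A_ke_k,e_k\rangle=1/\chi_k$ and $\langle A_ke_k,p^\perp\rangle=0$. Expand $G_k$ at its interior maximizer $\bar p$. Using \eqref{eq:Gn} for $k\ge2$, and \eqref{eq:KMT}--\eqref{eq:expand} for $k=1$, we get
\begin{equation}\label{eq:local}
2\chi_kG^n_k(p,\bq)=\mathrm{const}+\varphi(p)-t^2-\chi_k\langle A_kp^\perp,p^\perp\rangle+o^*(s_k^2).
\end{equation}
The constant does not depend on $p$. For $k\ge2$ it equals $2\chi_kG_k(\bar p,\bq)$.

\emph{Step 3: comparison.} By the intermediate value theorem, there is a price $p\in\bar p+\RR e_k$ with $\|p-\bar p\|\le CLs_k$ and $t(p)=D_k(x)+2\varsigma\delta'$. For this price $p^\perp=0$, and \eqref{eq:sandwich} gives $\varphi(p)-t(p)^2\ge M_k(x)-o^*(s_k^2)$. For the equilibrium response, put $h=t(\hat p)+\varsigma\delta'$. Again by \eqref{eq:sandwich},
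\[
\varphi(\hat p)-t(\hat p)^2\le f_k(x+h)-h^2+o^*(s_k^2)\le M_k(x)+o^*(s_k^2).
\]
Since $\epsilon_k=o^*(s_k^2)$, comparing the two prices in \eqref{eq:local} shows that $\hat p^\perp=o^*(s_k)$ and that $h$ is an $o^*(s_k^2)$-maximizer of \eqref{eq:cascade}. For $k\ge2$ it also shows that
\begin{equation}\label{eq:value}
G^n_k(\hat p,\bq)=G_k(\bar p,\bq)+\frac{M_k(x)}{2\chi_k}+o^*(s_k^2).
\end{equation}
Hence $h$ is an $o^*(s_k)$-value of $D_k$ at $x$, and $\hat p=\bar p+he_k+o^*(s_k)$. Finally,
\[
P^n_k(\bq)=P^n_{k-1}(\hat p,\bq)=P_{k-1}(\hat p,\bq)+O(Ls_k^2)=P_k(\bq)+hv_k+o^*(s_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:transfer} with $k=d$ gives $\bp^n=\bp^*+hv_d+o^*(s_d)$ on $\Omega_n$. Since $\langle g_d,e_d\rangle=1$, also $x^n=x^*+h+o^*(s_d)$. Here
\[
D_d(x^*-\delta)-2\delta\le h\le D_d(x^*+\delta)+2\delta
\]
with a deterministic $\delta=o(m_d/\sqrt L)$. By stationarity and \eqref{eq:limits}, both bounds have the same Gaussian limit after multiplication by $\sqrt L/m_d$. This proves (i). Part (ii) follows from \eqref{eq:value}, \eqref{eq:limits} and the identity $m_d^2/(2\chi_d)=|B_d|m_{d-1}$. Part (iii) follows from \eqref{eq:Gn} at $p=p_d^*$ and the last limit in \eqref{eq:limits}.
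\end{proof}

\section{Pricing Problem for Long Chains}\label{sec:long}

The quantity $n^{-\gamma_d}$ is no longer small when $2^d$ is comparable to $\log n$. Theorem~\ref{thm:main} does not cover this regime, and we study it directly in the spot chain. We consider the exact equilibrium in which every leader breaks ties in favor of more trade. Let $x^n_d(\lambda)$ be the fraction of sellers who trade. Its mean field value is $2^{-d}\lambda$, and we measure the relative error by
\[
\Delta^n_d=\sup_{1/2\le\lambda\le1}\big|2^dx^n_d(\lambda)-\lambda\big| .
\]

\begin{theorem}[Critical depth]\label{thm:long}
Consider the spot chain with $d=d(n)$ leaders.
\begin{itemize}
\item[\rm(i)] If $d-\log_2\log n\to-\infty$, then $\Delta^n_d\to0$ in probability.
\item[\rm(ii)] For every $\varepsilon>0$ there is $\delta>0$ such that $\Delta^n_d>\delta$ w.h.p.\ whenever $(1+\varepsilon)\log_2\log n\le d\le\frac12\log_2n$.
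\item[\rm(iii)] If $d/\log\log n\to\infty$ and $d=O(\log n)$, then $\frac1d\log x^n_d(\lambda)\to0$ in probability for each fixed $\lambda\in(0,1]$.
\end{itemize}
\end{theorem}

\subsection{An exact recursion}

Let $0=S_0<S_1<\cdots$ be the arrival times of a Poisson process of rate one. The ordered reservation values have the law of $(S_j/S_{n+1})_{j\le n}$. We multiply all prices by $S_{n+1}$, so that the $j$th seller has value $S_j$. Define $T_0(j)=S_j$, $T_k(0)=0$ and, for $j,k\ge1$,
\begin{equation}\label{eq:T}
T_k(j)=\max_{0\le i<j}\frac{jT_{k-1}(j)-iT_{k-1}(i)}{j-i}=T_{k-1}(j)+\max_{0\le i<j}\frac i{j-i}\big(T_{k-1}(j)-T_{k-1}(i)\big).
\end{equation}
Note that $T_k(j)\ge T_{k-1}(j)$, and that $T_k(j)$ depends only on $S_1,\dots,S_j$. Let $i_k(j)$ be the largest maximizer in \eqref{eq:T}, and put
\[
t_k(j)=i_k(j)/j,\qquad X_k(r)=\max\{j:T_k(j)\le r\}.
\]

\begin{lemma}\label{lem:rec}
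Let $k\ge1$.
\begin{itemize}
\item[\rm(a)] When it is offered the price $r$, tier $k$ buys $X_k(r)$ units. In particular, $x^n_d(\lambda)=X_d(\lambda S_{n+1})/n$.
\item[\rm(b)] We have $t_{k+1}(j)\le t_k(j)$. If $X_k(r)<j$, then $i_k(j)\ge X_k(r)$.
\item[\rm(c)] Let $1\le j_0<j_1$, and suppose that $T_{k-1}(j_1)<T_{k-1}(l)$ for all $l\in[j_0,j_1)$. Then, for these $l$,
\[
T_k(l)-T_k(j_1)\ge\frac{T_{k-1}(l)-T_{k-1}(j_1)}{1-t_k(j_1)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By induction, the price $p$ buys $j=X_{k-1}(p)$ units. It earns at most $\Pi(j)=j(r-T_{k-1}(j))$. If $j$ maximizes $\Pi$, the price $T_{k-1}(j)\le r$ earns at least $\Pi(j)$. So tier $k$ buys the largest maximizer of $\Pi$. This is the last $j$ such that $\Pi(j)\ge\Pi(i)$ for all $i<j$, and that condition is equivalent to $T_k(j)\le r$. Indices $j>n$ play no role, because for them $T_k(j)>S_{n+1}$.

(b) For $r=T_k(j)$, the maximizers in \eqref{eq:T} are those of $\Pi$ on $\{0,\dots,j-1\}$. As in (a), it follows that $i_k(j)=\max\{i<j:T_k(i)\le T_k(j)\}$. This gives the second claim. The last maximum in \eqref{eq:T} is nonnegative, so $T_k(i_{k+1}(j))\le T_k(j)$. This gives the first claim.

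(c) Let $i=i_k(j_1)$. Then $T_{k-1}(i)\le T_{k-1}(j_1)$, and hence $i<j_0$. Since $T_{k-1}(l)>T_{k-1}(i)$ and $l<j_1$,
\[
T_k(l)\ge T_{k-1}(l)+\frac i{j_1-i}\big(T_{k-1}(l)-T_{k-1}(i)\big).
\]
Subtracting the formula for $T_k(j_1)$ proves the claim.
\end{proof}

For the evenly spaced values $S_j=j$, the recursion gives $T_k(j)=2^k(j-1)+1$. The mean field volume is then correct to within one seller at every depth. The failure in Theorem~\ref{thm:long} is thus caused by the randomness of the sample.

\subsection{Amplification of a small discount}

Put $k_0=\lfloor\log_2L\rfloor-6$. For $N\ge n^{1/4}$, define $\delta_k=\delta_k(N)$ by
\[
\delta_1=C_0(\log N/N)^{1/3},\qquad\delta_k=4\sqrt{\delta_{k-1}}=16(\delta_1/16)^{2^{1-k}},
\]
where $C_0$ is a large absolute constant. For large $n$ we have $\delta_k\le16\exp(-2^{1-k}L/13)$. In particular $\delta_k\le10^{-3}$ for $k\le k_0$. The following a priori bounds are proved in Appendix~\ref{sec:app}.

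\begin{lemma}\label{lem:apriori}
There is an event $\mathcal E$, holding w.h.p., on which $S_j\ge j/L$ for all $j$, and for every $N\ge n^{1/4}$,
\[
|S_j-j|\le\delta_1N\quad(j\le N),\qquad|X_k(2^kz)-z|\le\delta_k\max(z,N)\quad(z\ge0,\ 1\le k\le k_0).
\]
\end{lemma}

The next lemma is the main estimate. Shortly after any stopping time, sampling noise produces a quantity at which the first broker accepts a slightly lower price. By Lemma~\ref{lem:rec}(c), tier $k$ multiplies this discount by at least $1/(1-t_k)$. A discount cannot exceed the price itself, so the relative gaps $1-t_k$ cannot remain small.

\begin{lemma}\label{lem:key}
Let $j_0$ be a stopping time of $(S_j)$. Outside an event of probability at most $CL^{-3}$, the following holds on $\mathcal E\cap\{n^{1/4}\le j_0\le n^2\}$ for large $n$. There is $j_1\in(j_0,1.1j_0]$ such that, for all $k\ge k_0$,
\[
T_k(j_1)<T_k(j_0),\qquad\big(1-t_k(j_1)\big)^{-(k-k_0)}\le L^{15}\,T_k(j_0)/j_0 .
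\]
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:apriori} with $N=2j_0$. Put $\rho=\delta_1N$ and $h=j_0^{2/3}L^{-7}\le\rho$. The sequence $Z_l=l-(S_{j_0+l}-S_{j_0})$ is a centered random walk with unit variance, independent of the past. The gambler's ruin estimate gives $\PP(\max_{l\le h}Z_l\le y)\le C(1+y)/\sqrt h$ for $y\geq0$ (see \citealp[Section~5.1]{LL10}). We discard the event $\{\max_{l\le h}Z_l\le8h\rho/j_0\}$, whose conditional probability is therefore at most $CL^{-3}$.

Let $r=T_1(j_0)$ and $i=X_1(r-h)$. Since $X_1(r)\ge j_0$, we have $r\ge2(j_0-\rho)$, and therefore $i\ge j_0-3\rho$. We claim that $i>j_0$. Suppose not, and put $\Pi(j)=j(r-h-S_j)$. The definition of $r$ gives $i(r-S_i)\le j_0(r-S_{j_0})$. Hence $\max\Pi=\Pi(i)\le\Pi(j_0)+3h\rho$. On the other hand, for $l\le h$,
\[
\Pi(j_0+l)-\Pi(j_0)=(j_0+l)Z_l+l(r-h-S_{j_0}-j_0-l)\ge(j_0+l)Z_l-5h\rho .
\]
These two bounds put us in the discarded event, which proves the claim.

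It follows that $X_1(\min\{r-h,2.1j_0\})\in(j_0,1.1j_0]$. So the first index $j_1>j_0$ with $T_1(j_1)\le r-h$ is at most $1.1j_0$. It satisfies $T_1(j_1)<T_1(l)$ for all $l\in[j_0,j_1)$. Repeated use of Lemma~\ref{lem:rec}(c) gives
\begin{equation}\label{eq:amplify}
T_k(j_0)\ge T_k(j_0)-T_k(j_1)\ge h\prod_{l=2}^k\frac1{1-t_l(j_1)} .
\end{equation}
For $l\le k_0$, the number $X_l(2^l(j_1-2\delta_lN))$ lies in $[j_1-3\delta_lN,j_1)$. By Lemma~\ref{lem:rec}(b), $1-t_l(j_1)\le6\delta_l$. Since $2^{1-k_0}\log(16/\delta_1)=O(1)$,
\[
\prod_{l=2}^{k_0}\big(1-t_l(j_1)\big)\le96^{k_0-1}(\delta_1/16)^{1-2^{1-k_0}}\le L^8j_0^{-1/3}.
\]
For $k_0<l\le k$ we have $t_l(j_1)\ge t_k(j_1)$. Substituting these bounds into \eqref{eq:amplify} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We work on $\mathcal E$, and use that $S_{n+1}/n\to1$ in probability.

(i) Apply Lemma~\ref{lem:apriori} with $N=2^{-d}n$ and $z=2^{-d}\lambda S_{n+1}$. For large $n$ we have $d\le k_0$, and $\delta_d\le16\exp(-2^{1-d}L/13)\to0$.

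(ii) Put $N=2^{-d}n\ge\sqrt n$, and let $j_0$ be the first $j\ge0.6N$ with $T_d(j)\le n$. This is a stopping time. Suppose that $\Delta^n_d\le\delta\le1/100$. Apart from an event of vanishing probability,
\[
|X_d(2^dz)-z|\le2\delta N\qquad\text{for }0.55N\le z\le0.95N .
\]
Taking $z=0.65N$ shows that $j_0\le0.7N$. Let $j_1$ be given by Lemma~\ref{lem:key}. Taking $z=j_1-3\delta N$ and using Lemma~\ref{lem:rec}(b), we get $1-t_d(j_1)\le5\delta N/j_1\le9\delta$. Lemma~\ref{lem:key} now gives $(9\delta)^{-(d-k_0)}\le L^{15}2^d/0.6$, and hence $(18\delta)^{-(d-k_0)}\le L^{16}$. As $d-k_0\ge\varepsilon\log_2L$, this is impossible if $18\delta<2^{-16/\varepsilon}$.

(iii) Let $d\le KL$ with $K\ge1$, and fix $0<\varepsilon\le1/(10K)$. Define
\[
N=ne^{-3\varepsilon d},\qquad\phi(j)=N\min(j/N,1)^2,\qquad\Phi_k=\log\min_{j\ge1}\frac{T_k(j)}{\phi(j)} .
\]
We shall prove that $\Phi_d\le2\varepsilon d$ w.h.p. The weight $\phi$ is nondecreasing, $\phi(j)\le j$, and $\phi(i)\ge(i/j)^2\phi(j)$ for $i\le j$. Since $T_k(j)\ge j/L$,
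\begin{equation}\label{eq:confine}
T_k(j)\le e^g\phi(j)\quad\Longrightarrow\quad|\log(j/N)|\le g+\log L .
\end{equation}
In particular the minimum is attained and $\Phi_k\ge-\log L$. Taking $j=\lfloor N\rfloor$ gives $\Phi_0\le1$.

Suppose that $T_k(j)\le e^{\Phi_k+\omega}\phi(j)$ for some $\omega\ge0$, and let $t=t_{k+1}(j)$. By \eqref{eq:T}, $T_{k+1}(j)=(T_k(j)-tT_k(tj))/(1-t)$. Since $T_k(tj)\ge e^{\Phi_k}t^2\phi(j)$, we obtain
\begin{equation}\label{eq:step}
\Phi_{k+1}\le\Phi_k+\log\frac{e^\omega-t^3}{1-t} .
\end{equation}
The right side is increasing in $t$. Taking a minimizer $j$ and $\omega=0$ gives the crude bound $\Phi_k\le1+k\log3$.

Choose $\omega\in(0,\varepsilon]$ so small that $c_1:=-\log\big(e^\omega-(1-e^{-\varepsilon})^3\big)>0$. W.h.p., the conclusion of Lemma~\ref{lem:key} holds simultaneously for the $O(L^2)$ stopping times
\[
j_0(k,g)=\min\{j\ge1:T_k(j)\le e^g\phi(j)\},\qquad k\le d,\quad g\in\omega\mathbb Z\cap[-L,L].
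\]
For $k>k_0$, put $y_k=(\Phi_k+16\log L)/(k-k_0)>0$. Suppose that $k_0<k<d$ and $\Phi_k\le2\varepsilon d$. Take $g\in\omega\mathbb Z\cap[\Phi_k,\Phi_k+\omega]$. By \eqref{eq:confine} and $5\varepsilon d\le L/2$, the index $j_0=j_0(k,g)$ lies in $[n^{1/4},n^2]$. The index $j_1$ given by Lemma~\ref{lem:key} satisfies
\[
T_k(j_1)\le e^{\Phi_k+\omega}\phi(j_1),\qquad t_{k+1}(j_1)\le t_k(j_1)\le1-e^{-y_k}.
\]
Inserting this into \eqref{eq:step} and rearranging gives
\[
y_{k+1}\le y_k+\frac{\log\big(e^\omega-(1-e^{-y_k})^3\big)}{k+1-k_0} .
\]
Hence $y_{k+1}\le y_k-c_1/(k+1-k_0)$ if $y_k\ge\varepsilon$, and $y_{k+1}\le2\varepsilon$ otherwise.

The crude bound gives $y_{2k_0}\le20$ for large $n$. Since the harmonic series diverges, there is a constant $C_\varepsilon$ such that $y_k\le2\varepsilon$ for $C_\varepsilon k_0\le k\le d$, provided that $\Phi_l\le2\varepsilon d$ for all $l<k$. For $l\le C_\varepsilon k_0$ this proviso follows from the crude bound, because $d/k_0\to\infty$. For larger $l$ it follows inductively from $\Phi_l\le y_ld$. Therefore $\Phi_d\le2\varepsilon d$.

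Let $j$ attain the minimum defining $\Phi_d$. Then $T_d(j)\le e^{2\varepsilon d}N=ne^{-\varepsilon d}$, which is at most $\lambda S_{n+1}$ w.h.p. By \eqref{eq:confine}, $j\ge ne^{-5\varepsilon d}/L\ge ne^{-6\varepsilon d}$ for large $n$. Lemma~\ref{lem:rec}(a) gives $e^{-6\varepsilon d}\le x^n_d(\lambda)\le1$ w.h.p. Since $\varepsilon$ can be arbitrarily small, (iii) follows.
\end{proof}

The theorem locates the critical depth to first order and identifies the exponential rate beyond it. It does not determine the width of the transition, or the precise subexponential decay in (iii).

\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
For small $\varepsilon$, Proposition~\ref{prop:entry} applies with $\pi=\varepsilon U$, where $U=u-\underline\vartheta$. Put $Y=U\oQ$. Then $\hat J_k=\varepsilon H_k-\frac12\|p_k\|^2$, where
\[
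H_k(\bp)=\langle\nu_{k+1}p_{k+1}-\nu_kp_k,Y(p_1)\rangle-\kappa_kU(p_1)V(p_1)
\]
is a polynomial that does not depend on $\varepsilon$. Suppose that the derivatives of $P_{k-1}$ are bounded uniformly in $\varepsilon$. Then every derivative of $G_k+\frac12\|p\|^2$ is $O(\varepsilon)$. So $G_k$ is strongly concave in $p$, and its maximizer is $O(\varepsilon)$ and interior. By the implicit function theorem, $R_k$ is smooth with derivatives $O(\varepsilon)$. Induction proves Definition~\ref{def:reg}(i). Moreover $\bp^*\to0$ and $A_k\to I$ as $\varepsilon\to0$.

The response $R_k$ depends only on $p_{k+1}$. Let $\mathsf D_k$ be the derivative of the induced price $p_1$ with respect to $p_k$ at the equilibrium, so that $\mathsf D_1=I$. Put $\mathsf S_k=\mathsf D_kA_k^{-1}\mathsf D_k^*$ and $\mathsf Y=Y'(p_1^*)$. Differentiating the first-order condition of tier $k<d$ gives $R_k'=\varepsilon\nu_{k+1}A_k^{-1}\mathsf D_k^*\mathsf Y^*$. Hence
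\[
\mathsf D_{k+1}=\varepsilon\nu_{k+1}\mathsf S_k\mathsf Y^*,\qquad\mathsf S_{k+1}=\varepsilon^2\nu_{k+1}^2\,\mathsf S_k\mathsf Y^*A_{k+1}^{-1}\mathsf Y\mathsf S_k .
\]
After division by a positive scalar, $\mathsf S_k$ therefore converges as $\varepsilon\to0$ to $\mathsf S_k^0=(Y'(0)^*Y'(0))^{2^{k-1}-1}$. From \eqref{eq:const},
\[
g_1=\varepsilon\nabla u(p_1^*),\qquad\chi_k=\langle g_1,\mathsf S_kg_1\rangle,\qquad\chi_kB_{k+1}=\varepsilon\langle\nabla_{p_1}H_{k+1}(\bp^*),\mathsf S_kg_1\rangle .
\]
Also $B_1\to-\kappa_1V(0)$. The function $t\mapsto\mathbb E\,\oQ(0)_t$ is continuous and starts at $q_0\ne0$, so $\oQ(0)\ne0$ and $V(0)>0$. With $g=\nabla u(0)$, it remains to show that
\[
\langle g,\mathsf S^0_kg\rangle\ne0\quad(k\le d),\qquad\langle\nabla_{p_1}H_{k+1}(0),\mathsf S^0_kg\rangle\ne0\quad(k<d).
\]
These expressions are polynomials in $\underline\vartheta$, so it suffices to find one real value at which none of them vanishes. Take $\underline\vartheta=u(0)$. Then
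\[
Y'(0)=\oQ(0)\langle g,\cdot\rangle,\qquad\nabla_{p_1}H_{k+1}(0)=\big(\mathbf 1_{\{k+1=d\}}\lambda\langle1,\oQ(0)\rangle-\kappa_{k+1}V(0)\big)g .
\]
Thus $\mathsf S_k^0g$ is a positive multiple of $g$, and all the expressions are nonzero, provided that $g\ne0$.

To check this, take $p=\mathbf 1_{[0,h]}$. Then $\|\sK_\infty^*p\|\le h^{3/2}$. By \eqref{eq:Qi} and the sellers' first-order condition, the derivatives of the limiting quality and control in the direction $p$ have norm $O(h^{3/2})$. Hence $\langle g,p\rangle=a\langle p,\oQ(0)\rangle+O(h^{3/2})=aq_0h+o(h)$, which is nonzero for small $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
By the law of large numbers, $\inf_{j\geq1}S_j/j>0$ almost surely. So $S_j\ge j/L$ for all $j$ w.h.p. Put $E_k(z)=X_k(2^kz)-z$, and note that $X_0$ is the Poisson counting process. Bernstein's inequality, with a union bound over integer endpoints and dyadic values of $A$, shows that w.h.p.
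\begin{equation}\label{eq:poisson}
|E_0(z)-E_0(z')|\le C\big(\sqrt{|z-z'|\log A}+\log A\big)\qquad\text{for all }A\ge n^{1/4},\ z,z'\in[0,2A].
\end{equation}
This implies the bound on $|S_j-j|$.

Let $A=\max(z,N)$. By the proof of Lemma~\ref{lem:rec}(a), $X_k(2^kz)=X_{k-1}(2^{k-1}z')$ for some $z'\in[0,2z]$ that maximizes $(2z-z')X_{k-1}(2^{k-1}z')$. Comparison with the choice $z'=z$ gives
\begin{equation}\label{eq:compare}
(z-z')^2\le(2z-z')E_{k-1}(z')-zE_{k-1}(z),\qquad|E_k(z)|\le|z-z'|+|E_{k-1}(z')| .
\end{equation}
For $k=1$, the right side of the first inequality equals $z(E_0(z')-E_0(z))+(z-z')E_0(z')$. By \eqref{eq:poisson}, this gives $|z-z'|\le CA^{2/3}(\log A)^{1/3}$. Hence $|E_1(z)|\le\delta_1A$ if $C_0$ is large. For $2\le k\le k_0$, we use the induction hypothesis and the bound $(2z-z')\max(z',N)\le2A^2$ in \eqref{eq:compare}. They give $(z-z')^2\le3\delta_{k-1}A^2$. Therefore $|E_k(z)|\le(\sqrt{3\delta_{k-1}}+2\delta_{k-1})A\le\delta_kA$.
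\end{proof}

\end{document}
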